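\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wf}{W_{\mathrm{fin}}}

\begin{document}

\title{The Dimension of the Set of Entropic Weights of a Simple Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted rank function of a binary matroid is known to be entropic for non-negative integer weights. We ask how many real degrees of freedom such entropic weights can have. For every simple matroid, we prove that the set of non-negative entropic weights has Hausdorff dimension equal to the largest size of a cactus, that is, a subset whose circuits are pairwise disjoint. Here the random variables have countable alphabets and finite entropy. With finite alphabets the dimension equals the rank of the matroid, although the closure of the set still has the former dimension. In particular, finite and countable alphabets give different entropy regions already for three variables. For a single circuit, we determine the entropic weights up to an additive constant depending on its length. For simple matroids representable in every positive characteristic, we determine them exactly among the weights that grow fast enough.
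\end{abstract}

\section*{Introduction}
The joint entropies of $n$ discrete random variables form a point of $\R^{2^n-1}$, and the set of these points is the entropy region $\Gamma_n^*$. It lies in the polyhedral cone $\Gamma_n$ defined by the Shannon inequalities (see \cite{yeung}). On the boundary of this cone, membership in $\Gamma_n^*$ can depend on arithmetic. For example, Zhang and Yeung \cite{zy} showed that a multiple $t\cdot r$ of the rank function of a triangle is entropic only if $t$ is the logarithm of an integer.

Rashid, Ghasemi and Ebrahimi \cite{rge} studied a large family of boundary points, the weighted rank functions of matroids. Extending a result in \cite{as}, they proved that these functions are entropic for binary matroids with integer weights. They also showed that on a simple matroid with a circuit, a constant entropic weight must be the logarithm of an integer. So the weights cannot vary continuously while they stay equal. We ask what happens when they are allowed to differ: \emph{how many of the weights can vary continuously while the function remains entropic?}

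We answer this for every simple matroid, representable or not. The weights on a set $S$ can vary freely exactly when no two circuits in $S$ meet. With finite alphabets, they can do so exactly when $S$ contains no circuit. The gap between the two answers shows that $\Gamma_3^*$ depends on which alphabets are allowed. Both conventions are in common use.

The closest results on entropy regions concern faces of $\Gamma_n$ of low dimension. Chen and Yeung \cite{cy} treated the triangle with two equal weights and one larger weight. He and Chen \cite{hc} extended this to all circuits, in their study of faces spanned by a matroid and a rank-one matroid. In these cases the smallest weight is still the logarithm of an integer. Bounds for faces of $\Gamma_3$ of higher dimension appear in \cite{tt}.

Our necessary conditions build on two facts from cryptography. Chor and Kushilevitz \cite{ck} showed that a countably infinite secret cannot be shared using countable shares. Kopp and Wiltshire-Gordon \cite{kw} showed that a coin computed from $d\ge2$ independent finite sources, and hidden from any $d-1$ of them, has rational bias. Our main construction shows that this second restriction disappears for countable sources of finite entropy. It is a jointly controlled lottery in the sense of \cite{am}. Like the exact lottery of Solan, Solan and Solan \cite{sss}, it is based on a martingale. Their sources are infinite sequences of coin tosses, and one party can prevent termination. We need each source to be a single discrete variable.

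After the preliminaries, we formulate the problem and state the results. We then give the proofs and discuss the hypotheses. One number-theoretic lemma is proved in the Appendix.

\section*{Preliminaries}
We refer to \cite{oxley} for matroids and to \cite{yeung} for information theory. Logarithms are in base $2$.

\subsection{Matroid Theory}
Let $\M$ be a matroid with ground set $E$ and rank function $r$. It is \emph{simple} if every circuit has at least three elements. For $w\in[0,\infty)^E$, its \emph{weighted rank function} is
\[
\phi_w(A)=\max\Big\{\sum_{e\in I}w_e : I\subseteq A \text{ independent}\Big\}.
\]
If $E=\{1,\dots,n\}$ and $0=w_0\le w_1\le\dots\le w_n$, the greedy algorithm gives
\begin{equation}\label{eq:greedy}
\phi_w(A)=\sum_{j=1}^n (w_j-w_{j-1})\,r(A\cap\{j,\dots,n\}).
\end{equation}
Hence $\phi_{u+v}=\phi_u+\phi_v$ when $u$ and $v$ are non-decreasing along the same ordering of $E$.

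We use circuit elimination in its strong form. If $C$ and $C'$ are circuits, $f\in C\cap C'$ and $e\in C\setminus C'$, then $(C\cup C')\setminus\{f\}$ contains a circuit through $e$. It has the following immediate consequence.

\begin{proposition}\label{prop:one}
If an element lies in exactly one circuit $C$ of a matroid, then no other circuit meets $C$. Thus the restriction to $C$ is a direct summand.
\end{proposition}

\begin{definition}
A set $S\subseteq E$ is a \emph{cactus} if the circuits contained in $S$ are pairwise disjoint. We write $\kappa(\M)$ for the largest size of a cactus.
\end{definition}

The restriction of $\M$ to a cactus is a direct sum of circuits and coloops.

\subsection{Dimension}
We write $\dim$ for Hausdorff dimension and use only two of its properties. A set covered by countably many affine subspaces of dimension at most $k$ has dimension at most $k$. A set containing a non-empty relatively open part of a $k$-dimensional affine subspace has dimension at least $k$.

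\subsection{Information Theory}
A function $\phi:2^E\to\R$ is \emph{entropic} if there are random variables $(X_e)_{e\in E}$, on finite or countable alphabets, with $H(X_A)=\phi(A)$ for all $A\subseteq E$. We say that they \emph{realize} $\phi$. If all alphabets can be taken finite, $\phi$ is \emph{finitely entropic}. Both classes are closed under addition, by taking independent realizations.

Values of probability zero are always discarded. For a distribution $p$ with finite support, $p_{\min}$ is its smallest probability. Every non-negative number is the entropy of such a distribution. The binary entropy function is denoted by $h$.

If a simple matroid is represented by vectors $v_e$ over $\mathbb{F}_q$, the inner products of the $v_e$ with a uniformly random vector realize $(\log q)\,r$. Each of these variables is uniform on $q$ points.

\section*{Problem Formulation and Results}
From now on $\M$ is a simple matroid. We study the sets
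\begin{align*}
W&=\{w\in[0,\infty)^E:\phi_w\text{ is entropic}\},\\
\Wf&=\{w\in[0,\infty)^E:\phi_w\text{ is finitely entropic}\}.
\end{align*}
The first theorem answers our question.

\begin{theorem}\label{thm:dim}
For every simple matroid, $\dim\Wf=r(E)$ and
\[
\dim W=\dim\overline{W}=\dim\overline{\Wf}=\kappa(\M).
\]
If $E$ is a cactus, then $W$ has non-empty interior. Otherwise $W$ is nowhere dense. If $\M$ is representable over a finite field, the four dimensions are unchanged when only strictly positive weights are counted.
\end{theorem}

For the complete graph on $v$ vertices, the two values are $v-1$ and $\lfloor 3(v-1)/2\rfloor$. For the uniform matroid $U_{k,n}$ with $2\le k<n$, they are $k$ and $k+1$.

The upper bounds come from arithmetic conditions on single weights. Let
\[
\LL=\Big\{\tfrac1m\log\tfrac ab : a,b,m \text{ positive integers}\Big\}.
\]
This countable set is the rational span of the logarithms of the primes. Let $c_w(e)$ be the number of circuits in which $e$ is an element of minimum weight, with ties allowed.

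\begin{theorem}\label{thm:quant}
For each $B\ge0$ there is a finite set $\Lambda_B\subseteq\LL$ such that the following hold for every simple matroid.
\begin{enumerate}
\item[(a)] If $w\in\Wf$ and $c_w(e)\ge1$, then $w_e\in\LL$.
\item[(b)] If $w\in W\cap[0,B]^E$ and $c_w(e)\ge2$, then $w_e\in\Lambda_B$.
\end{enumerate}
\end{theorem}

The lower bounds come from the fact that one circuit imposes no such condition when countable alphabets are allowed. Put $g(x)=x$ for $x\ge1$. For $0<x<1$ put $g(x)=\log(1/\beta)$, where $\beta<1/2$ satisfies $h(\beta)=x$. Note that $g(x)\ge x$.

\begin{theorem}\label{thm:circuit}
For each $d\ge2$ there is a constant $\gamma_d>0$ with the following property. Let $\M$ be a circuit on $\{0,\dots,d\}$, and let $0<w_0\le w_1\le\dots\le w_d$.
\begin{enumerate}
\item[(a)] If $w\in W$, then $w_1\ge g(w_0)$.
\item[(b)] If $w_1\ge g(w_0)+\gamma_d$, then $w\in W\cap\overline{\Wf}$.
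\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:three}
There is an entropic function of $n$ variables that is not finitely entropic if and only if $n\ge3$.
\end{corollary}

Finally, for weights that grow fast enough, the conditions of membership in $\LL$ are also sufficient. The next theorem applies, for instance, to all simple graphic, regular and uniform matroids.

\begin{theorem}\label{thm:exact}
Let $\M$ be a simple matroid on $\{1,\dots,n\}$ that is representable over some finite field of each prime characteristic. There are finite thresholds $T_1=0$ and $T_j=T_j(w_1,\dots,w_{j-1})$ such that every $w$ with $w_j>T_j$ for all $j$ is strictly increasing and satisfies
\begin{align*}
w\in\Wf&\iff w_j\in\LL\text{ whenever }c_w(j)\ge1,\\
w\in W&\iff w_j\in\LL\text{ whenever }c_w(j)\ge2.
\end{align*}
\end{theorem}

\section*{Technical Details of the Proofs}
We first describe the realizations of one circuit.

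\begin{definition}
For $d\ge2$, a \emph{lottery with law $p$} is a tuple $(X;Y_1,\dots,Y_d)$ of discrete variables of finite entropy such that
\begin{itemize}
\item $Y_1,\dots,Y_d$ are independent;
\item $X$ is a function of $(Y_1,\dots,Y_d)$ and has law $p$;
\item for each $i$, $X$ is independent of $(Y_j)_{j\ne i}$.
\end{itemize}
\end{definition}

Suppose that $(X_f)_{f\in E}$ realizes $\phi_w$, and let $e$ be a lightest element of a circuit $C$. Entropy is additive on each proper subset of $C$, and $H(X_C)=H(X_{C\setminus\{e\}})$. Hence $(X_e;X_{C\setminus\{e\}})$ is a lottery.

Conversely, in a lottery any $d$ of the variables are independent, and $H(X)=H(X\mid (Y_j)_{j\ne i})\le H(Y_i)$. So a lottery realizes the weighted rank function of a circuit, with the entropies as weights. We can increase $H(Y_i)$ by any amount by attaching an independent finite variable to $Y_i$. We call this \emph{padding}.

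The next lemma is a quantitative form of the facts quoted from \cite{ck} and \cite{kw}. In part (b), only one source has to be finite.

\begin{lemma}\label{lem:nec}
Let $(X;Y_1,\dots,Y_d)$ be a lottery with law $p$.
\begin{enumerate}
\item[(a)] The support of $p$ is finite, and for every $i$,
\[
\log|\operatorname{supp}p|\le\log(1/p_{\min})\le H(Y_i).
\]
\item[(b)] If some $Y_i$ takes at most $N$ values, then so does $X$, and every $p(x)$ is a fraction with denominator at most $N\cdot N!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $i=1$. Conditioning on values of $Y_3,\dots,Y_d$ leaves a lottery $(X;Y_1,Y_2)$ with the same three marginal laws. So we may assume $d=2$. Write $X=f(Y_1,Y_2)$, and let $\mu,\nu$ be the laws of $Y_1,Y_2$. Fix a value $x$. Put $A_{zy}=1$ if $f(y,z)=x$, and $A_{zy}=0$ otherwise. Since $X$ is independent of each source,
\begin{equation}\label{eq:bal}
\sum_y A_{zy}\,\mu(y)=p(x),\qquad \sum_z \nu(z)A_{zy}=p(x),
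\end{equation}
for every $z$ and every $y$, respectively.

(a) Given $y$, the second equation provides a $z$ with $A_{zy}=1$. The first then gives $p(x)\ge\mu(y)$. So every probability of $X$ is at least $\max\mu$. The claim follows because $H(Y_1)\ge\log(1/\max\mu)$.

(b) The bound on the support follows from (a). The matrix $A$ has at most $N$ columns, and by \eqref{eq:bal} their span contains the all-ones vector $\mathbf 1$. Choose $k$ columns forming a basis of this span, and solve $Au=\mathbf1$ with $u$ supported on them. Some $k$ rows of these columns form a non-singular matrix. By Cramer's rule $u_y=D_y/D$, where $D\neq0$ and the $D_y$ are integers with $|D_y|\le k!$. The second equation in \eqref{eq:bal} gives
\[
1=\sum_z\nu(z)(Au)_z=p(x)\sum_y u_y .
\]
Therefore $p(x)=D/\sum_yD_y$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:quant})]
A finite distribution with rational probabilities has its entropy in $\LL$. So (a) follows from Lemma \ref{lem:nec}(b), applied to a circuit in which $e$ is lightest.

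For (b), put $N=\lfloor2^B\rfloor$. There are finitely many distributions on at most $N$ points whose probabilities have denominators at most $N\cdot N!$. Let $\Lambda_B$ be the set of their entropies.

Fix a realization of $\phi_w$, and let $e$ be lightest in two distinct circuits $C_1$ and $C_2$. By elimination there is a circuit $C_3\subseteq(C_1\cup C_2)\setminus\{e\}$. Let $f$ be a lightest element of $C_3$, and say $f\in C_1$. Lemma \ref{lem:nec}(a), applied to $C_3$, shows that $X_f$ takes at most $N$ values. But $X_f$ is a source in the lottery $(X_e;X_{C_1\setminus\{e\}})$. So Lemma \ref{lem:nec}(b) gives $w_e\in\Lambda_B$.
\end{proof}

Before the general construction, we give an explicit lottery with an irrational law. It already proves the corollary.

\begin{proof}[Proof (Corollary \ref{cor:three})]
Let $\rho=(\sqrt5-1)/2$, so that $1-\rho=\rho^2$ and $1+\rho=1/\rho$. Let $Y$ and $Z$ be independent, each taking the value $k\ge0$ with probability $\rho^{k+2}$. Put
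\[
X=\big(\min(Y,Z)+\mathbf{1}_{\{Y=Z\}}\big)\bmod 2 .
\]
Since $\Pr(Z>k)=\rho^{k+1}$, the mean of $(-1)^X$ given $Y=k$ is
\begin{align*}
&\sum_{j<k}(-1)^j\rho^{j+2}+(-1)^k(\rho^{k+1}-\rho^{k+2})\\
&\qquad=\rho^3\big(1-(-\rho)^k\big)+\rho^3(-\rho)^k=\rho^3 .
\end{align*}
So $X$ is independent of $Y$, and by symmetry of $Z$. Thus $(X;Y,Z)$ is a lottery, with $\Pr(X=1)=(1-\rho^3)/2=\rho^2$. It realizes the triangle with weights
\[
(2-\rho,\;3+\rho,\;3+\rho)\cdot\log(1/\rho).
\]
The Gelfond--Schneider theorem states that $\alpha^\theta$ is transcendental when $\alpha\ne0,1$ is algebraic and $\theta$ is an algebraic irrational (see \cite{baker}). So $2^{H(X)}=(1/\rho)^{2-\rho}$ is transcendental, and $H(X)\notin\LL$. By Theorem \ref{thm:quant}(a), this entropy function is not finitely entropic. For $n>3$, add constant variables.

Every point of $\Gamma_2$ is realized by $(V_0,V_1)$ and $(V_0,V_2)$ for suitable independent finite variables $V_0,V_1,V_2$. The case $n=1$ is trivial.
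\end{proof}

For the general construction, $d$ players must round a real number to an integer so that the randomness of any one player is enough to make the rounding unbiased. For one player this is the familiar simulation of a biased coin by fair coins \cite{ky}.

\begin{lemma}\label{lem:round}
For every $d\ge1$ there are a distribution $\zeta_d$ of finite entropy on a countable set $\Omega_d$, and functions $R^d_a:(\Omega_d)^d\to\Z$ for $a\in\R$, with the following properties.
\begin{enumerate}
\item[(i)] $|R^d_a-a|\le d$ everywhere.
\item[(ii)] If one argument has law $\zeta_d$ and the others are fixed arbitrarily, then $R^d_a$ has mean $a$.
\item[(iii)] If $a$ is a dyadic rational, then $\Omega_d$ has a finite partition such that $R^d_a$ depends only on the classes of its arguments.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$ take $\zeta_1(k)=2^{-k}$ for $k\ge1$. Let $R^1_a(k)$ be $\lfloor a\rfloor$ plus the $k$-th binary digit of $a-\lfloor a\rfloor$, using the terminating expansion when there is one. All three properties are clear.

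Let $d\ge2$, and assume the lemma for $d-1$. A sample from $\zeta_d$ consists of an integer $G$ with law $\zeta_1$ and of pairs $(V_s,U_s)$ for $1\le s\le dG$. Given $G$, all these entries are independent, $V_s$ has law $\zeta_{d-1}$, and $U_s$ is uniform on $2^{-s}\Z\cap[0,1)$. The set of samples is countable, and
\[
H(\zeta_d)=2+\mathbb{E}\Big[dG\,H(\zeta_{d-1})+\tfrac12 dG(dG+1)\Big]<\infty .
\]

Suppose that player $i\in\{1,\dots,d\}$ holds the sample $(G_i,(V_{i,s},U_{i,s})_s)$, and put $K_i=d(G_i-1)+i$. We compute $R_a^d$ in rounds $s=1,2,\dots$, starting from $a_1=a$. Round $s$ belongs to the player $i$ with $i\equiv s\pmod d$, and runs as follows.
\begin{enumerate}
\item If $a_s\in2^{-s}\Z$, put $b_s=a_s$ and stop.
\item Otherwise the other players compute
\[
b_s=2^{-s}R^{d-1}_{2^sa_s}\big((V_{j,s})_{j\ne i}\big).
\]
\item If $K_i=s$, stop. Otherwise put $a_{s+1}=2a_s-b_s$ and go to the next round.
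\end{enumerate}
On stopping in round $s$, the output is
\[
R_a^d=\Big\lfloor b_s+\Big(\sum_{j=1}^dU_{j,s}\bmod 1\Big)\Big\rfloor .
\]
The procedure stops by round $\min_jK_j$. Since $K_j\le dG_j$, it reads only entries that the players hold.

(i) We have $|b_s-a_s|\le(d-1)2^{-s}$, and $|a_{s+1}-a_s|=|b_s-a_s|$ whenever the procedure continues. So the final $b_s$ is within $d-1$ of $a$. The output is within $1$ of $b_s$.

(ii) Fix the samples of all players except $j$. The number of rounds is then at most the fixed number $\min_{i\ne j}K_i$. Generate the sample of player $j$ from $G_j$ and infinite sequences $(V_{j,t})_t$ and $(U_{j,t})_t$, all independent. The history before round $s$ consists of the values $V_{j,t}$ and the indicators of $K_j=t$, for $t<s$. It determines whether round $s$ is reached and, if so, the value $a_s$.

We show by downward induction on $s$ that, given any history reaching round $s$, the output has mean $a_s$. Condition also on $V_{j,s}$ and on whether $K_j=s$. If the procedure stops now, the output has mean $b_s$, because $b_s\in2^{-s}\Z$ and $U_{j,s}$ is still uniform. If it continues, the output has mean $2a_s-b_s$, by the downward induction. It remains to average these values, and there are three cases.
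\begin{itemize}
\item If $a_s\in2^{-s}\Z$, the procedure stops with $b_s=a_s$.
\item Otherwise, if round $s$ belongs to $j$, then the history determines $b_s$. Given $K_j\ge s$, the event $K_j=s$ has probability $1/2$. So the mean is $\frac12b_s+\frac12(2a_s-b_s)=a_s$.
\item Otherwise round $s$ belongs to some $i\ne j$, and whether $K_i=s$ is fixed. By (ii) for $d-1$, averaging over $V_{j,s}$ gives $b_s$ the mean $a_s$. Then $2a_s-b_s$ also has mean $a_s$.
\end{itemize}
Taking $s=1$ proves (ii).

(iii) Let $a\in2^{-m}\Z$ with $m\ge1$. Then $a_s\in2^{-m}\Z$ in every round $s\le m$ that is reached, so the procedure stops by round $m$. As $|a_s-a|\le d-1$, it calls only finitely many functions $R^{d-1}_{a'}$, all with $a'$ dyadic. Take a common refinement of their partitions. The output depends on the sample of player $j$ only through $\min(G_j,m+1)$ and, for $s\le\min(m,dG_j)$, the value $U_{j,s}$ and the class of $V_{j,s}$. These data take finitely many values.
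\end{proof}

\begin{lemma}\label{lem:lottery}
For every $d\ge2$ and every distribution $p$ with finite support, there is a lottery $(X;Y_1,\dots,Y_d)$ with law $p$ such that, for all $i$,
\[
H(Y_i)\le\log(1/p_{\min})+\log(4d)+H(\zeta_d).
\]
If all probabilities of $p$ are dyadic rationals, the alphabets can be taken finite.
\end{lemma}

\begin{proof}
Let the support be $\{1,\dots,k\}$, and put $F_x=p(1)+\dots+p(x)$. Let $N=\lceil2d/p_{\min}\rceil\le4d/p_{\min}$. Take $Y_i=(Z_i,J_i)$, where $Z_i$ has law $\zeta_d$, $J_i$ is uniform on $\{0,\dots,N-1\}$, and all these variables are independent. This gives the entropy bound.

Put $t_0=0$, $t_k=N$, and $t_x=R^d_{NF_x}(Z_1,\dots,Z_d)$ for $0<x<k$. Since $Np(x)\ge2d$, Lemma \ref{lem:round}(i) gives $t_0\le t_1\le\dots\le t_k$. Let $X$ be the unique $x$ with
\[
t_{x-1}\le (J_1+\dots+J_d)\bmod N<t_x .
\]
Given $(Y_j)_{j\ne i}$ and $Z_i$, the event $X=x$ has probability $(t_x-t_{x-1})/N$. By Lemma \ref{lem:round}(ii), the average of this over $Z_i$ is $p(x)$. So we have a lottery with law $p$.

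If $p$ is dyadic, Lemma \ref{lem:round}(iii) lets us replace each $Z_i$ by its class in a finite partition without changing $X$. This preserves the lottery and does not increase any entropy.
\end{proof}

\begin{lemma}\label{lem:g}
Let $x>0$. Every finite distribution $p$ of entropy $x$ has $\log(1/p_{\min})\ge g(x)$, and at least one has $\log(1/p_{\min})\le g(x)+4$.
\end{lemma}

\begin{proof}
If $H(p)=x$, then $p_{\min}\le1/2$ and $h(p_{\min})\le x\le\log(1/p_{\min})$. This gives the first claim. For $x\le1$, a two-point distribution attains equality.

For $x>1$ put $k=\lceil2^x\rceil\ge3$. Mix the uniform distribution on $k$ points, taken with weight $t\in[1/8,1]$, with a point mass at one of them. At $t=1$ the entropy is $\log k\ge x$. At $t=1/8$ it is at most $h(1/8)+\frac18\log k<\log(k-1)<x$. By continuity some $t$ gives entropy $x$, and then $p_{\min}\ge1/(8k)\ge2^{-x-4}$.
\end{proof}

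\begin{proof}[Proof (Theorem \ref{thm:circuit})]
Part (a) follows from Lemma \ref{lem:nec}(a) and Lemma \ref{lem:g}.

For (b), put $\gamma_d=5+\log(4d)+H(\zeta_d)$. Choose $p$ with $H(p)=w_0$ and $\log(1/p_{\min})\le g(w_0)+4$. Lemma \ref{lem:lottery} and padding show that $w\in W$. Now approximate $p$ by dyadic distributions $p'$ on the same support, with $p'_{\min}\ge p_{\min}/2$. The same argument gives $(H(p'),w_1,\dots,w_d)\in\Wf$, and these points converge to $w$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:dim})]
For $w\in\Wf$, Theorem \ref{thm:quant}(a) shows that $\{e:w_e\notin\LL\}$ contains no circuit. So $\Wf$ is covered by countably many affine subspaces of dimension at most $r(E)$. Conversely, any weights supported on a base are realized by independent finite variables. Hence $\dim\Wf=r(E)$.

Next let $w\in W\cap[0,B]^E$ and $S=\{e:w_e\notin\Lambda_B\}$. Suppose that two distinct circuits $C_1,C_2\subseteq S$ meet, and let $e$ be a lightest element of $C_1\cup C_2$. By Proposition \ref{prop:one}, $e$ lies in at least two circuits of the restriction to $C_1\cup C_2$. Then $c_w(e)\ge2$, contradicting Theorem \ref{thm:quant}(b). So $S$ is a cactus.

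It follows that $W\cap[0,B]^E$ is covered by finitely many affine subspaces of dimension at most $\kappa(\M)$. Their union is closed, so it also covers $\overline W\cap[0,B)^E$. Taking $B=1,2,\dots$ gives $\dim\overline W\le\kappa(\M)$. In particular, $W$ is nowhere dense unless $E$ is a cactus.

For the lower bound, let $S$ be a largest cactus, and give weight zero to the elements outside $S$. In each circuit $C\subseteq S$, choose an element $e$, and require
\[
w_e>1,\qquad w_f>w_e+\gamma_{|C|-1}\quad(f\in C\setminus\{e\}).
\]
Give the remaining elements of $S$ arbitrary positive weights. These conditions define a non-empty open subset of $\R^S\times\{0\}$. The restriction to $S$ is a direct sum of circuits and coloops, whose summands can be realized independently. By Theorem \ref{thm:circuit}(b), this open subset lies in $W\cap\overline{\Wf}$. Since $W$ and $\overline{\Wf}$ are contained in $\overline W$, all three sets have dimension $\kappa(\M)$. If $S=E$, then $W$ has non-empty interior.

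Finally, suppose that $\M$ is representable over $\mathbb F_q$. By \eqref{eq:greedy}, adding $\log q$ to every weight adds the finitely entropic function $(\log q)\,r$ to $\phi_w$. This translation maps each of the four sets into its strictly positive part.
\end{proof}

For the last theorem we need the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:rational}
Every positive element of $\LL$ is the entropy of a finite distribution with rational probabilities.
\end{lemma}

\begin{proof}[Proof (Theorem \ref{thm:exact})]
Both implications from left to right follow from Theorem \ref{thm:quant}. We construct the thresholds and prove the converses.

Call an integer $Q$ \emph{good} if $(\log Q)\,r$ is realized by variables that are each uniform on $Q$ points. Products of good integers are good, and by hypothesis every prime divides a good integer. So every positive integer has arbitrarily large good multiples. For each $x>0$, choose a good $Q(x)$ such that
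\[
\tau(x):=\log Q(x)\ge g(x)+\gamma_d\qquad(2\le d\le n+1).
\]
If $x\in\LL$, require also that $Q(x)$ is a common denominator of the probabilities of some distribution of entropy $x$. Lemma \ref{lem:rational} makes this possible.

Define recursively
\[
T_1=0,\qquad x_j=w_j-T_j,\qquad T_{j+1}=T_j+\tau(x_j).
\]
The hypothesis on $w$ says that every $x_j$ is positive. Since $T_{j+1}>w_j$, the weights are strictly increasing. Since $T_j\in\LL$, we have $x_j\in\LL$ if and only if $w_j\in\LL$. Moreover $w=u^{(1)}+\dots+u^{(n)}$, where
\[
u^{(j)}=(0,\dots,0,x_j,\tau(x_j),\dots,\tau(x_j))
\]
has $x_j$ in position $j$. These vectors are non-decreasing, so \eqref{eq:greedy} gives $\phi_w=\sum_j\phi_{u^{(j)}}$.

It suffices to realize each $\phi_{u^{(j)}}$ on the restriction $\M_j$ of $\M$ to $\{j,\dots,n\}$, since the earlier variables can be constant. Note that $c_w(j)$ is the number of circuits of $\M_j$ through $j$. Let $Y_j,\dots,Y_n$ realize $\tau(x_j)\,r$ on $\M_j$, each being uniform on $Q(x_j)$ points. Consider the following cases.
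\begin{itemize}
\item[1)] $x_j\in\LL$. Some function $X_j$ of $Y_j$ has entropy $x_j$. Replace $Y_j$ by $X_j$, and let $A\subseteq\{j+1,\dots,n\}$. If $A$ spans $j$, then $H(X_j\mid Y_A)=0$. Otherwise $Y_j$ is independent of $Y_A$, and $H(X_j\mid Y_A)=x_j$. In both situations this equals $\phi_{u^{(j)}}(A\cup\{j\})-\phi_{u^{(j)}}(A)$. So $u^{(j)}\in\Wf$.
\item[2)] $c_w(j)=0$. Then $j$ is a coloop of $\M_j$. Replacing $Y_j$ by an independent finite variable of entropy $x_j$ shows that $u^{(j)}\in\Wf$.
\item[3)] $c_w(j)=1$. By Proposition \ref{prop:one}, the circuit through $j$ is a direct summand of $\M_j$. Realize it by Theorem \ref{thm:circuit}(b), and independently use the $Y_k$ on the other elements. So $u^{(j)}\in W$.
\end{itemize}
Under the condition stated for $\Wf$, every $j$ falls under 1) or 2). Under the condition stated for $W$, every $j$ falls under one of the three cases.
\end{proof}

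\section*{Discussion}
Simplicity cannot be dropped from Theorems \ref{thm:dim} and \ref{thm:quant}. On two parallel elements all weights are finitely entropic, so $\dim\Wf=2$, while the rank is one.

The thresholds in Theorem \ref{thm:exact} cannot in general be replaced by fixed gaps or fixed ratios between consecutive weights. Suppose that element $1$ lies in two circuits, and let $w_1$ run through the infinite set $\LL\cap[1,2]$. By Theorem \ref{thm:exact}, each of these values is the smallest weight of some $w\in\Wf$. By Theorem \ref{thm:quant}(b), only finitely many of them occur in this way when the other weights are bounded. On a single circuit, by contrast, Theorem \ref{thm:circuit} allows the whole interval $[1,2]$ with bounded weights.

Our proof gives $\gamma_2=32$, and our bound on $\gamma_d$ grows quickly with $d$. We do not know whether Theorem \ref{thm:circuit} holds with a constant independent of the length of the circuit.

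\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:rational}]
Write the given number as $x=\sum_{\ell\in\Pi}\xi_\ell\log\ell$, where $\Pi$ is a finite set of primes and $\xi\in\mathbb Q^\Pi$. After adding zero coordinates, we may assume that $\Pi$ contains $2$, $3$, and all primes dividing the denominators of the $\xi_\ell$. Let $P$ be the product of the primes in $\Pi$. For $y\in\R^\Pi$, put $\lambda(y)=\sum_\ell y_\ell\log\ell$ and $\|y\|=\max_\ell|y_\ell|$.

An \emph{atom of type} $k\in\Z^\Pi$ has the rational mass
\[
m(k)=2^{-\lambda(k)}=\prod_{\ell\in\Pi}\ell^{-k_\ell}\in P^{-\|k\|}\Z ,
\]
and its \emph{contribution} is the vector $m(k)\,k$. It suffices to find finitely many atoms with total mass $1$ and total contribution $\xi$. Their masses then form a distribution of entropy $\lambda(\xi)=x$. We choose the atoms in three steps.

\emph{Step 1.} Since $\log3$ is irrational, Dirichlet's approximation theorem gives integers $i$ and arbitrarily large $j$ with $0<|j\log3-i|<1/j$. So there is a sequence of types $a$ with $0<\lambda(a)\to0$ and $\|a\|=O(1/\lambda(a))$. All limits below are along this sequence.

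Take one atom of type $a$. The mass still needed is $\delta=1-m(a)$, and $0<\delta\le\lambda(a)$. The contribution still needed is $y'=\xi-(1-\delta)a$. Thus $\|y'\|=O(1/\delta)$ and $\lambda(y')\to x$.

\emph{Step 2.} Put $\eta=x/(2\log P)$ and $b_\ell=\lfloor(y'_\ell-\eta)/\delta\rfloor$. Then $\|b\|=O(\delta^{-2})$ and $\delta\lambda(b)\to x/2$. Hence $m(b)\le2^{-x/(3\delta)}$ for small $\delta$. Add atoms of type $b$ until the mass $\varepsilon$ still needed satisfies $0<\varepsilon\le m(b)$. The contribution still needed is $y=y'-(\delta-\varepsilon)b$, and
\[
y_\ell\ge\eta-\varepsilon\|b\|\qquad(\ell\in\Pi).
\]
Only atoms of types $a$ and $b$ have been used. So there is a positive integer $D=O(\delta^{-2})$ such that $\varepsilon$ and all $y_\ell$ lie in $P^{-D}\Z$. As $\varepsilon$ is exponentially small in $1/\delta$, we can fix $a$ so that $y_\ell\ge D\varepsilon$ for all $\ell$.

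\emph{Step 3.} Let $N=\varepsilon P^D$, a positive integer. Each $P^Dy_\ell$ is an integer that is at least $DN$. So we can write
\[
P^Dy=k^{(1)}+\dots+k^{(N)}
\]
with integer vectors whose entries are all at least $D$. For each $i$, add $\prod_\ell\ell^{\,k^{(i)}_\ell-D}$ atoms of type $k^{(i)}$. Together these have mass $P^{-D}$ and contribution $P^{-D}k^{(i)}$. Summing over $i$ gives exactly the missing mass $\varepsilon$ and the missing contribution $y$.
\end{proof}

\end{document}
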